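# How long it takes to reach a collective trap: sharp complexity of an inexact multiobjective proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper we determine how many iterations the inexact multiobjective proximal point algorithm of Bento, Cruz Neto, Meireles and Soubeyran may need to reach a collective trap, that is, an $\varepsilon$-quasi-weakly Pareto solution. We consider $m\ge2$ convex objectives with a given Lipschitz constant on a Hadamard manifold, regularization coefficients at most $\mu$, and iterates within distance $R$ of a point that dominates them. The worst case is taken over manifolds, problems and all choices that the algorithm allows. As $\varepsilon\to0$, it is asymptotic to $\frac{\mu R}{\varepsilon}\sqrt{\frac{m-1}{2}\ln\frac1\varepsilon}$ for summable relative errors. For a constant relative error $\sigma\in(0,1)$ it is asymptotic to $c(\sigma)(m-1)\frac{\mu R}{\varepsilon}\ln\frac1\varepsilon$, with $c(\sigma)$ explicit. Hence the scalar order $1/\varepsilon$ already fails for two objectives. The examples depend on $\varepsilon$. They exist in Euclidean spaces of growing dimension, and also on three-dimensional Hadamard manifolds with no uniform curvature bound. As an application, we measure the delay that a group can incur by changing the weights of its members.

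**Keywords** Multiobjective proximal method · Hadamard manifold · Approximate solution · Iteration complexity · Lower bound · Trap

**Mathematics Subject Classification** 90C29 · 90C25 · 90C60

## 1 Introduction

In this paper, we find the sharp worst-case rate of an inexact proximal point method for convex multiobjective optimization on Hadamard manifolds.

The vector proximal method is due to Bonnel et al. (2005), and Bento et al. (2018) studied it on Hadamard manifolds. Bento et al. (2022) allowed each subproblem to be solved only in the approximate sense of Loridan (1984), with a relative error $\sigma_k$. For bounded parameters and $\sup_k\sigma_k<1$, they proved that cluster points are Pareto critical. For convex objectives and $\sum_k\sigma_k<\infty$, they proved convergence to a weak Pareto solution whenever some point dominates all iterates. They interpret approximate solutions as collective traps, and give no rate.

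For a single convex objective, the proximal method produces a subgradient of norm at most $\varepsilon$ in $O(1/\varepsilon)$ steps. Rates of this kind go back to Brézis and Lions (1978) and Güler (1991); for function values on manifolds see Bento et al. (2017). The multiobjective analyses of Fliege et al. (2019) and Tanabe et al. (2023) recover the scalar orders for gradient and proximal gradient methods. An inexact proximal gradient method is treated by Fan et al. (2026). Sampaio (2025) obtains lower bounds for first-order methods by embedding hard scalar problems in multiobjective ones. These works suggest that the algorithm of Bento et al. (2022) should also have the scalar rate.

We show that it does not. Consider $m\ge2$ convex $L$-Lipschitz objectives, regularization coefficients at most $\mu$, and iterates within distance $R$ of a point that dominates them. As $\varepsilon\to0$, the largest possible number of steps before an $\varepsilon$-trap is asymptotic to
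$$
\frac{\mu R}{\varepsilon}\sqrt{\frac{m-1}{2}\ln\frac1\varepsilon}\quad\text{if }\sum_k\sigma_k<\infty,
\qquad
c(\sigma)(m-1)\frac{\mu R}{\varepsilon}\ln\frac1\varepsilon\quad\text{if }\sigma_k\equiv\sigma\in(0,1).
$$
So the two error regimes of Bento et al. (2022) have different complexities, and we determine both with their leading constants. Without a Lipschitz bound, the exact method may need about $(\mu R/\varepsilon)^2$ steps, and a constant error admits no bound at all for small $\varepsilon$.

The lower bounds concern the algorithm as defined, which accepts any approximate solution of the subproblem. Particular selections can be faster, as Sect. 5 shows. The examples depend on $\varepsilon$, through the dimension in the Euclidean case and through the curvature in dimension three.

Some ingredients have precedents. Gupta et al. (2021) found that gradient paths of quadratics with a geometric spectrum can be longer than the initial distance by the square root of the logarithm of the condition number. Spirals appear as long descent curves in Manselli and Pucci (1991). Building a convex function as a maximum of prescribed supporting functions is standard; see Taylor et al. (2017). Our construction lets $m-1$ objectives take turns driving the iterates along a long path, while the remaining objective keeps every step short without creating a trap.

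Section 2 collects geometric facts. Section 3 describes the steps of the algorithm and defines the worst case. Section 4 contains the upper bounds and the matching examples. Section 5 gives an application to group dynamics, and Sect. 6 concludes.

## 2 Preliminaries

In this section, we fix notation and describe a family of surfaces used later. For background see Sakai (1996) and Li et al. (2011).

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$, and convexity is understood along geodesics. For a convex function $f$, we write $g\in\partial f(x)$ if $f(y)\ge f(x)+\langle g,\exp_x^{-1}y\rangle$ for all $y$. The subdifferential of $\frac12d^2(\cdot,x')$ at $x$ is $\{-\exp_x^{-1}x'\}$. That of $d(\cdot,x)$ at $x$ is the closed unit ball $\mathbb B_x\subset T_xM$.

**Proposition 1** (Law of cosines; Sakai, 1996) *For all $x,x',y\in M$,*
$$d^2(x,x')+d^2(x,y)-2\langle\exp_x^{-1}x',\exp_x^{-1}y\rangle\le d^2(x',y).$$

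**Proposition 2** (Sum rule; Li et al., 2011) *If $f:M\to\mathbb R$ is convex and $\tilde f:M\to\mathbb R\cup\{+\infty\}$ is proper and convex, then $\partial(f+\tilde f)=\partial f+\partial\tilde f$ on the domain of $\tilde f$.*

**Example 1** Let $\Theta>4\pi$ and $\nu>0$. Mollifying $\max\{2\pi r/\Theta,\ r-\nu\}$ gives a smooth convex function $J$ with $J(r)=2\pi r/\Theta$ near $0$ and $J(r)=r-\nu$ for $r\ge2\nu$. In polar coordinates with $t\in\mathbb R/\Theta\mathbb Z$, the metric $dr^2+J(r)^2dt^2$ on the plane is smooth and complete, with curvature $-J''/J\le0$. We denote this Hadamard surface by $S_{\Theta,\nu}$.

Put $\rho=r-\nu$. Where $\rho>\nu$, the metric is the flat metric $d\rho^2+\rho^2dt^2$. For each angle $\omega$, the coordinates $(\rho\cos(t-\omega),\rho\sin(t-\omega))$ identify
$$\Pi_\omega:=\{|t-\omega|<\pi/2,\ \rho\cos(t-\omega)>\nu\}$$
with a Euclidean half-plane. Define
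$$\Psi_\omega:=\max\{\rho\cos(t-\omega),2\nu\}\ \text{ on }\Pi_\omega,\qquad \Psi_\omega:=2\nu\ \text{ elsewhere}.$$
This function is convex and $1$-Lipschitz near every point, and hence globally. We will use finitely many real angles, and will always take $\Theta$ so large that they lie in an interval of length less than $\Theta-\pi$.

## 3 Collective traps and proximal steps

In this section, we recall the algorithm and characterize its steps. Let $C\subset M$ be nonempty, closed and convex, and let $F=(f_1,\dots,f_m):M\to\mathbb R^m$ have convex components. The symbols $\preceq$ and $\prec$ denote componentwise inequalities.

**Definition 1** (Bento et al., 2022) Let $\epsilon\in\mathbb R^m_+$, $\Omega\subset M$ and $H:M\to\mathbb R^m$. A point $x\in\Omega$ is an *$\epsilon$-quasi-weakly Pareto solution*, written $x\in S_\epsilon(H,\Omega)$, if no $y\in\Omega$ satisfies $H(y)+d(x,y)\epsilon\prec H(x)$.

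For a number $\varepsilon>0$, we call the points of $S_{(\varepsilon,\dots,\varepsilon)}(F,C)$ *$\varepsilon$-traps*.

**Algorithm 1** (Bento et al., 2022) The data are $x^0\in C$, numbers $\lambda_k>0$ and $\sigma_k\in[0,1)$, and unit vectors $\varsigma^k\in\mathbb R^m_{++}$. Given $x^k$, put
$$\Omega_k:=\{x\in C:F(x)\preceq F(x^k)\},\qquad F_k:=F+\tfrac{\lambda_k}{2}d^2(x^k,\cdot)\,\varsigma^k .$$
The method stops if $x^k$ is Pareto critical. Otherwise it accepts any point $x^{k+1}$ for which some $\epsilon^k\in\mathbb R^m_+$ satisfies
$$x^{k+1}\in S_{\epsilon^k}(F_k,\Omega_k),\qquad \epsilon^k\preceq\sigma_k\tfrac{\lambda_k}{2}d(x^k,x^{k+1})\,\varsigma^k .$$

For convex objectives, Pareto critical points are weak Pareto solutions, and hence $\varepsilon$-traps. So the method cannot stop before it reaches an $\varepsilon$-trap.

Fix $m$, the sequence $(\sigma_k)_k$, numbers $\mu,R>0$, and $L\in(0,\infty]$. We make the following assumptions on the problem and on the iterates $x^0,\dots,x^N$.

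- **B1:** each $f_i$ is $L$-Lipschitz on $C$ (no restriction if $L=\infty$).
- **B2:** $\lambda_k\varsigma^k_i\le\mu$ for all $i$ and $k$.
- **B3:** there is $z\in\Omega_N$ with $d(x^k,z)\le R$ for $0\le k\le N$.

The product in B2 is the coefficient that regularizes the $i$-th objective. Assumption B3 holds, for instance, if $\Omega_0$ has diameter at most $R$. For exact steps it reduces to $d(x^0,z)\le R$, by (4.2) below.

**Definition 2** The *worst-case count* $\mathcal N(\varepsilon)$ is the supremum of the integers $N$ for which there are $M$, $C$, $F$ and iterates $x^0,\dots,x^N$ of Algorithm 1 that satisfy B1–B3 and include no $\varepsilon$-trap.

Dividing $F$, $L$, $\lambda_k$ and $\varepsilon$ by $\mu$ changes neither the iterates nor the traps. We therefore take $\mu=1$ in all proofs and examples. We write
$$v_k:=\exp_{x^k}^{-1}x^{k-1},\qquad s_k:=\|v_k\|,\qquad r_k:=d(x^k,z),\qquad \Lambda:=\ln(1/\varepsilon).$$

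The next result is the usual scalarization of a convex vector problem (compare Bonnel et al., 2005). We need it in both directions.

**Proposition 3** *Let $\mu_i:=\lambda_{k-1}\varsigma_i^{k-1}$. A point $x^k\in\Omega_{k-1}$ is an acceptable successor of $x^{k-1}$ if and only if there are $w^k\in\mathbb R^m_+$ with $\sum_i\mu_iw_i^k=1$ and $g_k\in T_{x^k}M$ such that*
$$\|g_k-v_k\|\le\tfrac12\sigma_{k-1}s_k,\tag{3.1}$$
$$\langle w^k,F(y)-F(x^k)\rangle\ge\langle g_k,\exp_{x^k}^{-1}y\rangle\qquad\text{for all }y\in\Omega_{k-1}.\tag{3.2}$$

*Proof* We may take $\epsilon^{k-1}$ as large as allowed. Then $x^k$ is acceptable exactly when the $m$ convex functions
$$y\mapsto\frac{f_i(y)-f_i(x^k)}{\mu_i}+\frac12d^2(y,x^{k-1})-\frac12s_k^2+\frac12\sigma_{k-1}s_k\,d(y,x^k)$$
are not all negative at any one point of $\Omega_{k-1}$.

The vectors of $\mathbb R^m$ that lie above some value of this vector function on $\Omega_{k-1}$ form a convex set. By separation from the open negative orthant, acceptability is equivalent to the nonnegativity on $\Omega_{k-1}$ of some convex combination of the $m$ functions. Write its coefficients as $\mu_iw_i^k$.

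This combination vanishes at $x^k$, so it is nonnegative exactly when $x^k$ minimizes it over $\Omega_{k-1}$. Let $\iota$ be the indicator function of $\Omega_{k-1}$. By Proposition 2, minimality means that
$$0\in\partial\big(\langle w^k,F\rangle+\iota\big)(x^k)-v_k+\tfrac12\sigma_{k-1}s_k\,\mathbb B_{x^k},$$
which is (3.1)–(3.2). □

**Corollary 1** *Assume B2 with $\mu=1$, and put $W_k:=\sum_iw_i^k$. If $k\ge1$ and $x^k$ is not an $\varepsilon$-trap, then*
$$\varepsilon\le\varepsilon W_k<\|g_k\|\le\big(1+\tfrac12\sigma_{k-1}\big)s_k\le\tfrac32s_k.\tag{3.3}$$

*Proof* Assumption B2 gives $W_k\ge1$. There is $y\in C$ with $f_i(x^k)-f_i(y)>\varepsilon d(x^k,y)$ for all $i$. This point lies in $\Omega_{k-1}$, so (3.2) gives the strict inequality. The rest follows from (3.1). □

## 4 Complexity analysis

In this section, we bound $\mathcal N(\varepsilon)$ from above and then build sequences that attain the bounds. For $\sigma\in(0,1)$, define
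$$c(\sigma):=\max\Big\{\frac ba\sqrt{a^2+b^2}\ :\ (a-1)^2+b^2\le\frac{\sigma^2}{4}\Big\}.$$
Note that $\sigma/2<c(\sigma)\le\sigma/\sqrt{4-\sigma^2}$.

### 4.1 Upper bounds

Let $x^0,\dots,x^N$ be as in Definition 2, and put $h^k:=F(x^k)-F(z)$. These vectors are nonnegative and nonincreasing in $k$.

Let $\phi_k$ be the angle between $g_k$ and $v_k$, and put $a_k:=\langle g_k,v_k\rangle/s_k^2$. By (3.1), $a_k\ge\frac12$ and $\sin\phi_k\le\sigma_{k-1}/2$. Hence $\tan\phi_k\le\sigma_{k-1}$. Moreover, $\|g_k-a_kv_k\|=a_ks_k\tan\phi_k$. Taking $y=x^{k-1}$ and $y=z$ in (3.2), and using Proposition 1 in the second case, we obtain
$$\langle w^k,h^{k-1}-h^k\rangle\ge a_ks_k^2,\tag{4.1}$$
$$0\le\langle w^k,h^k\rangle\le a_k\Big(\frac{r_{k-1}^2-r_k^2-s_k^2}{2}+Rs_k\tan\phi_k\Big).\tag{4.2}$$
The choice $y=z$ also gives
$$\min_ih_i^k\le R\|g_k\|/W_k\le\tfrac32Rs_k.\tag{4.3}$$

The weights change from step to step, so (4.1) does not telescope. We use a potential that does not involve them.

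**Proposition 4** *Let $\delta>0$, $P_k:=\sum_{i=1}^m\ln(1+h_i^k/\delta)$ and $\ell_j:=\sum_{k=j+1}^Ns_k$. For $0\le j<N$,*
$$\ell_j^2\le P_j\Big(\frac{R^2}{2}+R\sum_{k=j+1}^Ns_k\tan\phi_k+\frac{3\delta}{\varepsilon}\ell_j\Big).\tag{4.4}$$

*Proof* Put
$$D_k:=\tfrac12(r_{k-1}^2-r_k^2)+Rs_k\tan\phi_k+3\delta s_k/\varepsilon .$$
By (3.3), $W_k\le3a_ks_k/\varepsilon$. So (4.2) gives
$$0<\sum_iw_i^k(h_i^k+\delta)\le a_k\big(D_k-s_k^2/2\big).$$
Comparing with (4.1), we find an index $i$ such that
$$\frac{h_i^{k-1}-h_i^k}{h_i^k+\delta}\ge\frac{s_k^2}{D_k-s_k^2/2}.$$
The other terms of the potential do not increase. Therefore
$$P_{k-1}-P_k\ge\ln\frac{D_k+s_k^2/2}{D_k-s_k^2/2}\ge\frac{s_k^2}{D_k}.$$
By the Cauchy–Schwarz inequality,
$$\ell_j^2\le\Big(\sum_{k>j}\frac{s_k^2}{D_k}\Big)\Big(\sum_{k>j}D_k\Big)\le P_j\sum_{k>j}D_k,$$
which implies (4.4). □

The next result accounts for the fact that a constant error can be used either to shorten a step or to turn it.

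**Proposition 5** *If $\sigma_k\equiv\sigma\in(0,1)$, then for $0\le j<N$,*
$$\sum_{k=j+1}^Ns_k\tan\phi_k\le c(\sigma)\,\frac{\ell_j^2}{(N-j)\varepsilon}.$$

*Proof* Put $\tau=\sigma/2$ and $\gamma=1-\tau^2$. For $s\ge1/(1+\tau)$, let $H(s)$ be the largest value of $s\tan\phi$, where $\phi$ is the angle between plane vectors $g,v$ with
$$\|v\|=s,\qquad\|g\|\ge1,\qquad\|g-v\|\le\tau s.$$
Take the first axis along $v$. Then $g/s$ lies in the disc that defines $c(\sigma)$, so $(\|g\|/s)\tan\phi\le c(\sigma)$. Hence $H(s)\le c(\sigma)s^2$.

We claim that $H$ is concave. The last constraint reads
$$\cos\phi\ge\frac{\|g\|^2+\gamma s^2}{2s\|g\|},$$
and the right side is least when $\|g\|=\max\{1,\sqrt\gamma\,s\}$. It follows that $H=\sqrt{(Q-s)(Q+s)}$, where
$$Q(s)=\frac{2s^2}{1+\gamma s^2}\ \text{ if }\gamma s^2\le1,\qquad Q(s)=\frac{s}{\sqrt\gamma}\ \text{ if }\gamma s^2\ge1.$$
The function $Q$ is $C^1$ and satisfies $Q(s)\ge s$. On the first interval,
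$$Q''(s)=\frac{4(1-3\gamma s^2)}{(1+\gamma s^2)^3}<0,$$
because $\gamma s^2\ge(1-\tau)/(1+\tau)>1/3$. So $H$ is the geometric mean of two nonnegative concave functions, and the claim follows.

By (3.1) and (3.3), $s_k\tan\phi_k\le\varepsilon H(s_k/\varepsilon)$. Jensen's inequality bounds the sum by $(N-j)\varepsilon H\big(\ell_j/((N-j)\varepsilon)\big)$. The estimate $H(s)\le c(\sigma)s^2$ finishes the proof. □

**Theorem 1** *Let $m\ge2$ and $L<\infty$. As $\varepsilon\to0$:*

(i) *if $\sum_k\sigma_k<\infty$, then $\mathcal N(\varepsilon)\le(1+o(1))\frac{\mu R}{\varepsilon}\sqrt{(m-1)\Lambda/2}$;*

(ii) *if $\sigma_k\equiv\sigma\in(0,1)$, then $\mathcal N(\varepsilon)\le(1+o(1))\,c(\sigma)(m-1)\frac{\mu R}{\varepsilon}\Lambda$.*

*Proof* All error terms below depend only on $\varepsilon$, $m$, $L$, $R$ and $(\sigma_k)_k$. Take $\delta=\varepsilon/\Lambda^2$. Since $h_i^k\le LR$, each term of $P_k$ is at most $(1+o(1))\Lambda$. Inequality (4.4) with $j=0$ and $\tan\phi_k\le1$ then gives $\ell_0=O(\Lambda)$.

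Let $n=\lceil1/\varepsilon\rceil$. This is negligible compared with both claimed bounds, so we may assume $N>n$. One of the first $n$ steps has length at most $\ell_0/n=O(\varepsilon\Lambda)$. By (4.3) and monotonicity, some component of $h^n$ is $O(\varepsilon\Lambda)$. That component contributes only $O(\ln\Lambda)$ to $P_n$. Also $3\delta\ell_n/\varepsilon=O(1/\Lambda)$. Thus (4.4) becomes
$$\ell_n^2\le(m-1+o(1))\,\Lambda\,\Big(\frac{R^2}{2}+o(1)+R\sum_{k>n}s_k\tan\phi_k\Big).\tag{4.5}$$

Put $X=(N-n)\varepsilon$. In case (i), the last sum is at most $2R\sum_{k\ge n}\sigma_k=o(1)$, and (3.3) gives $X\le(1+o(1))\ell_n$. This proves (i).

In case (ii), apply Proposition 5 and multiply (4.5) by $X^2/\ell_n^2$, which is at most $9/4$. We get
$$X^2\le(m-1+o(1))\,\Lambda\,\big(O(1)+c(\sigma)RX\big).$$
Hence $X\le(m-1+o(1))\,c(\sigma)R\Lambda+O(\sqrt\Lambda)$. □

### 4.2 Construction of slow sequences

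Fix $\eta\in(0,1)$ and put $\bar\varepsilon:=(1+\eta)\varepsilon$. We first isolate the geometric data from which the objectives will be built. The symbols $v_k$, $s_k$ and $r_k$ keep their meaning.

**Definition 3** A *chain* with parameters $\kappa>0$ and $\Gamma\ge1$ in a Hadamard manifold $S$ consists of points $x^0,\dots,x^N,z$ and convex $1$-Lipschitz functions $\psi_0,\dots,\psi_N$. Each $\psi_k$ is differentiable at $x^k$, with a unit gradient $u_k$. With $V_k:=e^{-\kappa k}\psi_k(x^k)$, we require:

- **(C1)** $V_0\ge\dots\ge V_N$, $\ e^{-\kappa k}\psi_k(x^l)<V_l$ for $k\ne l$, and $e^{-\kappa k}\psi_k(z)\le V_N$ for all $k$;
- **(C2)** $r_0<R$, and $0<s_k\le\Gamma(r_{k-1}-r_k)$ for $k\ge1$;
- **(C3)** $\|\bar\varepsilon u_k-v_k\|\le\frac12\sigma_{k-1}s_k$ for $k\ge1$.

**Proposition 6** *Let $m\ge2$ and let a chain in $S$ be given. There is a convex map $F$ on $C=M=S\times\mathbb R$ whose components have Lipschitz constant at most*
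$$5\,\eta^{-1}\,\bar\varepsilon\,\Gamma\,e^{\kappa N/(m-1)},\tag{4.6}$$
*and for which $(x^0,0),\dots,(x^N,0)$ are iterates of Algorithm 1 with $\lambda_k\varsigma_i^k=1$. They satisfy B3 with the point $(z,0)$, and none of them is an $\varepsilon$-trap.*

*Proof* Split $\{0,\dots,N\}$ into at most $m-1$ blocks $\{a,\dots,b\}$ with $b-a\le N/(m-1)$. For the $i$-th block put
$$G_k=e^{\kappa(b-k)},\qquad G=G_a,\qquad U_l=e^{\kappa b}V_l .$$
For $(x,y)\in S\times\mathbb R$, define
$$A_k(x,y)=G_k\psi_k(x)-(G_k-1)\,y/\eta\qquad(a\le k\le b),$$
$$B(x,y)=\max\big\{U_b,\ U_a+2\Gamma G\,(d(x,z)-r_a)\big\}+(1+2\Gamma G)\,y/\eta,$$
$$f_i=\bar\varepsilon\max\{B,A_a,\dots,A_b\}.$$
Let all remaining components, including $f_m$, equal $\bar\varepsilon y/\eta$. These functions are convex, and their Lipschitz constants are bounded by (4.6).

*Values at the iterates.* By (C1), $A_k(x^l,0)\le U_l$, with equality exactly when $k=l$. By (C2), $d(x^l,x^a)\le\Gamma|r_l-r_a|$.

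If $l<a$, then for every $k$ in the block,
$$A_k(x^l,0)\le A_k(x^a,0)+G\,d(x^l,x^a)\le U_a+\Gamma G(r_l-r_a)<B(x^l,0).$$
If $l\ge a$, then
$$U_a+2\Gamma G(r_l-r_a)\le U_a-G\,d(x^l,x^a)\le A_a(x^l,0)\le U_l .$$
Consequently,
$$\frac{f_i(x^l,0)}{\bar\varepsilon}=\begin{cases}U_a+2\Gamma G(r_l-r_a),&l<a,\\ U_l,&a\le l\le b,\\ U_b,&l>b,\end{cases}$$
and $A_k$ attains the maximum at $(x^l,0)$ if and only if $l=k$.

These values are nonincreasing in $l$. By (C1) and $B(z,0)\le B(x^N,0)$, we also have $f_i(z,0)\le\bar\varepsilon U_b=f_i(x^N,0)$. The remaining components vanish when $y=0$. So each point belongs to the preceding set $\Omega_{k-1}$, and B3 holds.

*The steps are acceptable.* Let $k\ge1$ lie in the $i$-th block. Give weight $1/G_k$ to $f_i$ and weight $1-1/G_k$ to $f_m$. Since $A_k$ is active at $(x^k,0)$, the weighted sum has the subgradient
$$\frac{\bar\varepsilon}{G_k}\Big(G_ku_k,-\frac{G_k-1}{\eta}\Big)+\Big(1-\frac1{G_k}\Big)\Big(0,\frac{\bar\varepsilon}{\eta}\Big)=(\bar\varepsilon u_k,0)$$
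at that point. By (C3), Proposition 3 applies.

*No iterate is a trap.* Leave $(x^k,0)$ along the geodesic with velocity $(-u_k,-\eta)$. The derivatives of $A_k$ and of $y/\eta$ equal $-1$. For every block, the right derivative of $B$ is at most $2\Gamma G-(1+2\Gamma G)=-1$. No $A_l$ with $l\ne k$ is active. So every component of $F$ has right derivative at most $-\bar\varepsilon$. The speed is $\sqrt{1+\eta^2}$, and $\bar\varepsilon>\varepsilon\sqrt{1+\eta^2}$. Hence nearby points of this geodesic show that $(x^k,0)$ is not an $\varepsilon$-trap. □

Next we construct chains with $v_k=\bar\varepsilon u_k$. They give exact steps, so they satisfy (C3) for every error sequence.

**Proposition 7** *Let $N\ge1$, $\gamma>0$ and $s=\bar\varepsilon$.*

(i) *If $Ns^2(1+2/\gamma)<R^2$, then $\mathbb R^{N+1}$ contains a chain with $v_k=su_k$, $\kappa=\gamma$ and $\Gamma=2(1+\gamma N)$.*

(ii) *If $Ns^2(1+2/\gamma)+2s^2/\gamma^2<R^2$, then some $S_{\Theta,\nu}$ contains a chain with $v_k=su_k$, $\kappa\le\gamma$ and $\Gamma=\gamma R/s$.*

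*Proof* (i) Put $q=1/(1+\gamma)$ and $q_0=e^{-\gamma}<q$, and choose $p$ with $sq_0<p(1-q_0)<sq$. In an orthonormal basis $e_0,\dots,e_N$, let $u_0=e_0$ and $u_k=qu_{k-1}+\sqrt{1-q^2}\,e_k$. Then $\langle u_k,u_l\rangle=q^{|k-l|}$. Define
$$x^k=s\sum_{j>k}u_j,\qquad z=x^N=0,\qquad\psi_k(x)=p+\langle u_k,x-x^k\rangle .$$
For $n\ge1$,
$$\psi_k(x^{k+n})=p-s\sum_{j=1}^nq^j<p-p(1-q_0)\sum_{j=1}^nq_0^{\,j-1}=pq_0^{\,n},$$
$$\psi_k(x^{k-n})\le p+ns<p+np\,(q_0^{-1}-1)\le pq_0^{-n}.$$
This proves (C1).

For (C2), note first that
$$r_0^2\le Ns^2\,\frac{1+q}{1-q}=Ns^2(1+2/\gamma)<R^2.$$
With $n=N-k+1$, we also have
$$r_{k-1}^2-r_k^2\ge s^2\sum_{j=0}^{n-1}q^j\ge\frac{ns^2}{1+\gamma n},\qquad r_{k-1}+r_k\le2ns .$$
Dividing gives $r_{k-1}-r_k\ge s/\Gamma$.

(ii) We use a polygonal version of the involute of a circle. Put
$$p=s/\gamma,\qquad\rho_k^2=2p^2+(N-k)(2sp+s^2),\qquad b_k=\sqrt{\rho_k^2-p^2}.$$
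Then $\rho_0<R$ and $\rho_{k-1}^2=(p+s)^2+b_k^2$. Starting from $t_0=0$, define angles successively by
$$t_k-\omega_k=\arccos\frac p{\rho_k}\quad(k\ge0),\qquad t_{k-1}-\omega_k=\arccos\frac{p+s}{\rho_{k-1}}\quad(k\ge1).$$
Both $(t_k)_k$ and $(\omega_k)_k$ increase strictly.

In Example 1, let $z$ be the pole, let $x^k$ have coordinates $(\rho_k,t_k)$, and put $\psi_k=\Psi_{\omega_k}$. Take $\nu$ so small that $\rho_0+\nu<R$ and $2\nu<pe^{-\gamma N}$. In the half-plane $\Pi_{\omega_k}$, the points $x^k$ and $x^{k-1}$ have Cartesian coordinates $(p,b_k)$ and $(p+s,b_k)$. Thus $\psi_k(x^k)=p$ and $v_k=su_k$. Moreover, $r_{k-1}-r_k=\rho_{k-1}-\rho_k\ge sp/R$, so (C2) holds.

It remains to check (C1). If $l<k$, then
$$\psi_k(x^l)\le p+(k-l)s\le p(1+\gamma)^{k-l}.\tag{4.7}$$
Suppose that $l>k$ and $t_l-\omega_k<\pi/2$. Put $X_j=\rho_j\cos(t_j-\omega_k)$. For $k<j\le l$, the angle $\theta_j=\omega_j-\omega_k$ lies in $(0,\pi/2)$, and
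$$X_j=p\cos\theta_j-b_j\sin\theta_j<p\cos\theta_j,\qquad X_{j-1}=X_j+s\cos\theta_j>(1+\gamma)X_j .$$
Since $X_k=p$, it follows that
$$\psi_k(x^l)=\max\{X_l,2\nu\}<p(1+\gamma)^{k-l}.\tag{4.8}$$
If $t_l-\omega_k\ge\pi/2$, then $\psi_k(x^l)=2\nu$, and the same strict bound holds.

Now take $\kappa\in(\ln(1+\gamma),\gamma)$ close to $\ln(1+\gamma)$. When $1+\gamma$ is replaced by $e^\kappa$, inequality (4.7) becomes strict and the finitely many inequalities (4.8) remain strict. Since $\psi_k(z)=2\nu<V_N$, condition (C1) holds. □

With a constant error, the iterates can go around $z$ while hardly approaching it.

**Proposition 8** *Let $\sigma_k\equiv\sigma\in(0,1)$. Fix $a$ and $b>0$ with $(a-1)^2+b^2<\sigma^2/4$, and put $\beta=\bar\varepsilon/(R\sqrt{a^2+b^2})$. For all sufficiently small $\varepsilon$ and every $N\ge1/\beta$, there are chains with $\kappa=\beta a/b$ and $\Gamma=2\beta N\Lambda$, one in a Euclidean space and one in some $S_{\Theta,\nu}$.*

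*Proof* Put
$$\phi=\arctan(b/a),\qquad t_k=k\beta,\qquad\rho_k=R\Big(1-\frac{1+k/N}{\Lambda}\Big).$$
Below, $t$ stands for $t_l-t_k\ne0$, so that $t\cot\phi=\kappa(l-k)$.

For the Euclidean chain, consider the smooth curve $\xi(\theta)=(2/\pi)^{1/4}e^{-(\,\cdot\,-\theta)^2}$ in $L^2(\mathbb R)$. It satisfies $\langle\xi(\theta),\xi(\theta')\rangle=e^{-(\theta-\theta')^2/2}$. Hence $E_k=\xi(t_k)$ and $E_k'=\xi'(t_k)$ form an orthonormal pair, and $\|\xi''\|$ is constant. In the finite-dimensional span of all these pairs, set
$$z=0,\qquad x^k=\rho_kE_k,\qquad u_k=\sin\phi\,E_k-\cos\phi\,E_k',\qquad\psi_k=\langle u_k,\cdot\rangle .$$
Then $\psi_k(x^k)=\rho_k\sin\phi$, and
$$\psi_k(x^l)=\rho_l\sin\phi\,(1-t\cot\phi)\,e^{-t^2/2}<\rho_l\sin\phi\;e^{-t\cot\phi}.$$
This proves (C1).

On the surface, let $z$ be the pole, let $x^k$ have coordinates $(\rho_k,t_k)$, and put $\psi_k=\Psi_{t_k+\phi-\pi/2}$. Choose $\nu$ with $\rho_0+\nu<R$ and $2\nu<e^{-\kappa N}\rho_N\sin\phi$. Let $E_k,E_k'$ now be the unit radial and angular vectors at $x^k$. The formulas for $u_k$ and $\psi_k(x^k)$ are unchanged. Either $\psi_k(x^l)=2\nu$, or $0<\phi-t<\pi$ and
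$$\psi_k(x^l)=\rho_l\sin(\phi-t)<\rho_l\sin\phi\;e^{-t\cot\phi},$$
by strict concavity of $\ln\sin$. So (C1) holds here too.

In both cases $r_{k-1}-r_k=R/(N\Lambda)\le R\beta/\Lambda$. As $\varepsilon\to0$, uniformly in $k$ and $N$,
$$v_k=-R\beta\,(E_k'+o(1)),\qquad\bar\varepsilon u_k=R\beta\,(bE_k-aE_k').$$
Thus $0<s_k\le2R\beta$ for small $\varepsilon$, which gives (C2). Finally, $\|\bar\varepsilon u_k-v_k\|/s_k$ tends uniformly to $\sqrt{(a-1)^2+b^2}<\sigma/2$, which gives (C3). □

### 4.3 Sharp complexity

We can now prove the main result.

**Theorem 2** *Let $m\ge2$ and $L<\infty$. As $\varepsilon\to0$:*

(i) *if $\sum_k\sigma_k<\infty$, in particular for the exact method, then*
$$\mathcal N(\varepsilon)\sim\frac{\mu R}{\varepsilon}\sqrt{\frac{m-1}{2}\,\ln\frac1\varepsilon}\,;$$

(ii) *if $\sigma_k\equiv\sigma\in(0,1)$, then*
$$\mathcal N(\varepsilon)\sim c(\sigma)\,(m-1)\,\frac{\mu R}{\varepsilon}\,\ln\frac1\varepsilon .$$

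*Both statements remain true if the manifolds in Definition 2 are restricted to Euclidean spaces, or to Hadamard manifolds of dimension three.*

*Proof* By Theorem 1, only the lower bounds remain. Fix $\eta\in(0,1)$ and put $P=(1-\eta)(m-1)\Lambda$. If a chain has $\kappa N\le P$ and $\Gamma=O(\Lambda^2)$, then (4.6) is $O(\varepsilon^\eta\Lambda^2)$. This is less than $L$ for small $\varepsilon$, so Proposition 6 gives $\mathcal N(\varepsilon)\ge N$.

For (i), take $s=\bar\varepsilon$ and
$$N=\Big\lfloor(1-\eta)\frac Rs\sqrt{P/2}\Big\rfloor,\qquad\gamma=P/N .$$
Then $2Ns^2/\gamma\le(1-\eta)^2R^2$, while $Ns^2\to0$ and $s/\gamma\to0$. Both parts of Proposition 7 apply, with $\kappa N\le P$ and $\Gamma=O(\Lambda)$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves (i).

For (ii), apply Proposition 8 with
$$N=\lfloor P/\kappa\rfloor=\Big\lfloor\frac ba\sqrt{a^2+b^2}\;\frac{RP}{\bar\varepsilon}\Big\rfloor .$$
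Here $\beta N$ has order $\Lambda$, so $N\ge1/\beta$ and $\Gamma=O(\Lambda^2)$. Let $\varepsilon\to0$, then $\eta\to0$, and finally let $(a,b)$ approach a point at which $c(\sigma)$ is attained.

In each case the resulting manifold can be taken to be either a Euclidean space or $S_{\Theta,\nu}\times\mathbb R$. □

The constant $L$ does not appear in these formulas, but it must be finite.

**Theorem 3** *Let $m\ge2$ and $L=\infty$.*

(i) *If $\sigma_k\equiv0$, then $\mathcal N(\varepsilon)=\lceil(\mu R/\varepsilon)^2\rceil-1$ for every $\varepsilon\in(0,\mu R)$.*

(ii) *If $\sigma_k\equiv\sigma\in(0,1)$, then $\mathcal N(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*

*Proof* For exact steps, (4.2) gives $\sum_ks_k^2\le R^2$ and (3.3) gives $s_k>\varepsilon$. Hence $N\varepsilon^2<R^2$. Conversely, if $N\ge1$ and $N\varepsilon^2<R^2$, then Proposition 7(i) applies with $\eta$ small and $\gamma$ large, and Proposition 6 provides the problem. Item (ii) follows from Propositions 6 and 8, since $N$ may be arbitrarily large in the latter. □

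**Remark 1**

(1) For $m=1$, the standard scalar argument gives $\mathcal N(\varepsilon)\le1+12\mu R/\varepsilon$ for every error sequence, even if $L=\infty$. Indeed, (3.3), (4.1) and (4.3) give, for $k\ge1$,
$$h^k\le3R^2,\qquad h^{k-1}-h^k\ge\tfrac29\max\{\varepsilon,h^k/R\}^2 .$$
So $1/h^k-1/h^{k-1}\ge2/(15R^2)$ whenever $h^k>0$. Hence $\frac29(N-k)\varepsilon^2\le h^k\le15R^2/(2k)$, and we take $k=\lceil N/2\rceil$.

(2) The examples can be made to satisfy the standing assumptions of Bento et al. (2022), namely $F\succ0$ and $\bigcap_k\Omega_k\ne\emptyset$. The last iterate is not a trap, so some point strictly improves it. Moving $z$ slightly towards that point gives $F(z)\prec F(x^N)$ and preserves B3, because $r_0<R$. Replace $f_i$ by $1+\max\{f_i-f_i(z),0\}$. Near the iterates this only adds a constant, and $z$ becomes a common minimizer of all the objectives.

(3) The dimension of the exact Euclidean examples has to grow. For exact steps, the derivation of (4.2) with $x^l$ in place of $z$ gives $d(x^k,x^l)\le d(x^{k-1},x^l)$ for $l\ge k$. In $\mathbb R^n$, such a self-contracted sequence has length at most a constant depending on $n$ times its diameter (Daniilidis et al., 2015, Theorem 3.3). The count is therefore $O(1/\varepsilon)$ for fixed $n$. Theorem 2 shows that no such bound holds uniformly over Hadamard manifolds of dimension three.

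The objectives of Proposition 6 are nonsmooth. The next example shows that the order in Theorem 2(i) already occurs for one quadratic and one linear objective. It uses a geometric spectrum, as in Gupta et al. (2021).

**Example 2** Let $n\ge4$ and $B=2^{-n}/\sqrt n$, and let $C$ be the ball of radius $2$ about $z=0$ in $\mathbb R^n\times\mathbb R$. Put
$$f_1(x,y)=\frac12\sum_{j=1}^n2^{-j}(x_j-y)^2,\qquad f_2(x,y)=By .$$
Both gradients are $2$-Lipschitz, and B1 holds with $L=4$.

Start at $x^0=n^{-1/2}(1,\dots,1)$, keep $y=0$, and write $p_j^k=2^{-j}x_j^k$. By the intermediate value theorem, there is $\alpha_k\in(0,1)$ such that
$$x_j^k=\frac{x_j^{k-1}}{1+2^{-j}\alpha_k},\qquad\alpha_k\|p^k\|_1=(1-\alpha_k)B .$$
The gradients at $(x^k,0)$ are $(p^k,-\|p^k\|_1)$ and $(0,B)$. Their combination with weights $\alpha_k$ and $1-\alpha_k$ is $(x^{k-1}-x^k,0)$, and neither objective increases. By Proposition 3, these are exact steps with $\lambda_k\varsigma_i^k=1$. Assumption B3 holds with $R=1$.

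Let $k\le N:=\sqrt n/(2B)$ and $T=\alpha_1+\dots+\alpha_k$. Then
$$e^{-2^{-j}T}\le\sqrt n\,x_j^k\le e^{-2^{-j-1}T}.$$
Each step reduces $\|x\|_1$ by at most $B$, so $\sqrt n\,\|x^k\|_1\ge n/2\ge2$. Since $\sum_{i\ge0}e^{-2^{i-2}}<2$, this forces $T<2^{n-1}$. Using the index $j$ with $2^{j-1}\le1+T<2^j$ for the first bound, we obtain
$$\|p^k\|_2\ge\frac{1}{2e(1+T)\sqrt n}\ge\frac B6,\qquad\|p^k\|_1\le\frac2{\sqrt n}\int_0^{1/2}e^{-Tu/2}\,du\le\frac{5}{(1+T)\sqrt n}\le28\|p^k\|_2 .$$

Suppose that a convex combination $(\alpha p^k,(1-\alpha)B-\alpha\|p^k\|_1)$ of the gradients had norm below $B/100$. Then $\alpha<0.06$ and $\alpha\|p^k\|_1<0.28B$, so its last coordinate would exceed $B/2$, a contradiction. Hence both objectives decrease at rate at least $B/100$ in the direction opposite to the shortest such combination.

For $\varepsilon=B/200$, therefore, none of the iterates up to $N=\sqrt n/(400\varepsilon)$ is an $\varepsilon$-trap. Here $n\sim\log_2(1/\varepsilon)$.

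## 5 Application: the cost of changing weights in a group

In the variational rationality approach (Soubeyran, 2009), as applied by Bento et al. (2022), $f_i$ measures the dissatisfaction of member $i$ of a group. An $\varepsilon$-trap is a position from which no move gives every member an advantage greater than $\varepsilon$ per unit of distance. By Proposition 3, each move of the group is supported by a vector $w^k$, which can be read as the weights of the members in that period.

With fixed weights and exact moves, the scalar argument applies and the size of the group plays no role.

**Proposition 9** *Assume B2 and B3. If the steps are exact, $w^k=w$ for all $k$, and none of $x^0,\dots,x^N$ is an $\varepsilon$-trap, then $N<\mu R/\varepsilon$.*

*Proof* By (4.1), $\langle w,h^k\rangle\ge\sum_{j>k}s_j^2$. Summing (4.2) gives $\sum_{k=1}^N(2k-1)s_k^2\le R^2$. By (3.3), every $s_k$ exceeds $\varepsilon$. □

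Such moves are available when $\lambda_k\varsigma_i^k=\mu$: the group minimizes a fixed convex combination of the components of $F_k$ over $\Omega_k$ in each period.

Theorem 2(i) therefore gives the worst-case cost of changing the weights. For convex Lipschitz objectives, the bound $\mu R/\varepsilon$ on the number of periods is multiplied asymptotically by $\sqrt{\frac{m-1}{2}\ln\frac1\varepsilon}$. In the sequences of Proposition 6, one member holds most of the weight in most periods and never gains. The other members take turns, each with a weight that starts very small and grows geometrically. By Remark 1(2), this delay can occur even when one position is best for everyone.

## 6 Conclusions

Under B1–B3, we have found the leading term of the worst-case number of steps that the inexact multiobjective proximal point algorithm needs to reach an $\varepsilon$-trap of a convex problem. For two or more Lipschitz objectives, the scalar order is exceeded by a factor of order $\sqrt{\ln(1/\varepsilon)}$ under summable errors, and of order $\ln(1/\varepsilon)$ under a constant error. The leading constants are attained in Euclidean spaces of growing dimension and on Hadamard manifolds of dimension three.

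We have not determined the worst case when $M$ itself is a surface. Nor have we treated errors that tend to zero without being summable, for which the transition between the two rates remains to be described.
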